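\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\biboptions{numbers,sort&compress}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{\textbf{Neural Network Operators Preserving Several Functions: an Exact Criterion for Positivity and Optimal Rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Saini recently introduced positive neural network operators that preserve one strictly positive continuous function $g$ and have error $O(\omega(f/g,1/m))$. We extend this result to finite families and raise the order. A finite family of continuous functions on a compact interval is preserved by a convergent sequence of positive neural network operators if its moment cone is polyhedral. Otherwise no positive operator using finitely many samples preserves it. If the cone is polyhedral and the family divided by $g$ is real-analytic, $O(m)$ samples give error $O(\omega_2(f/g,1/m)+m^{-2}\|f/g\|_\infty)$, and the order $m^{-2}$ is optimal for positive operators. For a pair with one strictly positive member, the first-order estimate holds without any smoothness. For polyhedral $C^\infty$ triples, convergence can be arbitrarily slow. If positivity is dropped, every finite family can be preserved, with estimates of any order. The nodes depend on the family. The second-order construction also uses a new deformation and, for slowly decaying sigmoidal functions, a steeper slope. An application to modulated signals with a known carrier is included.
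\end{abstract}

\begin{keyword}
Sigmoidal function\sep Neural network operators\sep Function preservation\sep Moment cone\sep Modulus of smoothness.

\MSC[2020] 41A25\sep 41A30\sep 41A35\sep 41A36.
\end{keyword}
\end{frontmatter}

\section{Introduction}

\emph{Neural network operators} (NNOs) are networks whose coefficients are given by explicit formulas in the samples of the target function. They go back to Cardaliaguet and Euvrard~\cite{CE}, and Anastassiou~\cite{An} obtained rates of convergence for them. On $\D=[c,d]$, Costarelli and Spigler~\cite{CS} studied the positive operators
\[
F_m(f;v)=\frac{\sum_{j\in J_m}\varrho_\rho(mv-j)f(j/m)}{\sum_{j\in J_m}\varrho_\rho(mv-j)},\qquad J_m=\{\lceil mc\rceil,\dots,\lfloor md\rfloor\},
\]
where $\varrho_\rho$ is the density generated by a sigmoidal function $\rho$. Sharper estimates and higher-order variants are given in \cite{CCK,CV,WYZ}. For certain compactly supported densities, Acu and Ra\c sa~\cite{AR} recently showed that affine functions are reproduced away from the endpoints, with error of order $m^{-2}$ for $v^2$ there.

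A second line of work concerns positive operators that fix prescribed functions. King~\cite{Ki} reparametrized the Bernstein operators so that they fix $1$ and $v^2$. The constructions in \cite{GPR,AKR,ACG} fix other pairs whose quotient is strictly monotone.

Saini~\cite{Sa} joined these two lines. For a continuous $g>0$ and deformations $a_m:\D\to\D$ with $m\|a_m-\mathrm{Id}\|_\infty\le C_a$, the operators $T_m^{(g)}(f;v)=g(v)F_m(f/g;a_m(v))$ are positive and preserve $g$. The main theorem of \cite{Sa} states that
\begin{equation}\label{saini}
\|T_m^{(g)}f-f\|_\infty\le B\,\|g\|_\infty\,\omega\Big(\frac fg,\frac1m\Big),\qquad B:=\frac{\mathcal M_1(\varrho_\rho)}{c_0}+C_a+1,
\end{equation}
in the notation of Section~\ref{sec:pre}. Here one function is preserved, it may not vanish, and the estimate is of first order.

We address all three restrictions. Let $G=(g_1,\dots,g_n)$ be a family of linearly independent continuous functions, and let $K(G)\subset\R^n$ be the convex cone generated by its values.
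\begin{enumerate}
\item A convergent sequence of positive NNOs preserving $G$ exists if and only if $K(G)$ is polyhedral (Theorem~\ref{thm:crit}).
\item If $K(G)$ is polyhedral and $G/g$ is real-analytic for some continuous $g>0$, then $O(m)$ samples give positive operators preserving $G$ with error $O(\omega_2(f/g,1/m)+m^{-2}\|f/g\|_\infty)$. This is our main result (Theorem~\ref{thm:main}). In particular, for every continuous $g>0$ there are positive NNOs preserving $g$ with $\omega_2$ in place of $\omega$ in \eqref{saini}, up to the constant.
\item A strictly positive $g$ can be preserved together with any second continuous function, at the cost of a factor $3$ in \eqref{saini} (Theorem~\ref{thm:pair}). Without positivity of the operator, every family can be preserved with estimates of every order (Theorem~\ref{thm:signed}).
\item For positive operators, the exponent $2$ for analytic families and the exponent $1$ for general pairs are optimal. For $C^\infty$ triples no rate can be guaranteed (Theorem~\ref{thm:sharp}).
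\end{enumerate}
Our nodes depend on $G$, but not on $f$. The operators in item~2 use a deformation outside the class allowed in \cite{Sa}, and a steeper slope when $\rho$ decays slowly.

Several ingredients are known. Choosing the deformation so as to fix a function is King's idea. When the span of $G$ contains a strictly positive function, the bare existence statement in item~1 is a close relative of the results of Michael and Pe\l czy\'nski~\cite{MP} on peaked partitions of unity and of Lazar and Lindenstrauss~\cite{LL} on polyhedral subspaces. Those results involve neither networks nor rates. Theorem~\ref{thm:signed} combines the partition of unity method~\cite{MB} with the sampling projections of \cite{KPUU}. Second order alone is of course attained by broken-line interpolation. The point of Theorem~\ref{thm:main} is that it remains attainable while preserving any analytic family that a positive sampling operator can preserve at all.

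\section{Preliminaries}\label{sec:pre}

Let $C(\D)$ carry the supremum norm, and let $m\ge1/(d-c)$ be an integer. As in \cite{Sa}, the function $\rho$ is non-decreasing, has limits $0$ at $-\infty$ and $1$ at $+\infty$, and satisfies:
\begin{enumerate}
\item[(P1)] $\rho(-v)=1-\rho(v)$;
\item[(P2)] $\rho\in C^2(\R)$, and $\rho$ is concave on $[0,\infty)$;
\item[(P3)] $\rho(v)=O(|v|^{-1-\beta})$ as $v\to-\infty$, for some $\beta>1$.
\end{enumerate}
Put
\[
\varrho_\rho(v)=\tfrac12[\rho(v+1)-\rho(v-1)],\qquad
\mathcal M_\alpha(\varrho_\rho)=\sup_{v\in\R}\sum_{j\in\mathbb Z}\varrho_\rho(v-j)|v-j|^\alpha .
\]

\begin{lemma}[see \cite{CS,Sa}]\label{lem:dens}
The density $\varrho_\rho$ is even and non-negative, $\sum_{j\in\mathbb Z}\varrho_\rho(v-j)=1$, and $c_0:=\min_{|v|\le1}\varrho_\rho(v)>0$. Moreover, $\mathcal M_\alpha(\varrho_\rho)<\infty$ for $0\le\alpha<\beta$.
\end{lemma}

Fix continuous maps $a_m:\D\to\D$ with $m\|a_m-\mathrm{Id}\|_\infty\le C_a$. For $j\in J_m$ set
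\[
w_{m,j}(v)=\frac{\varrho_\rho(ma_m(v)-j)}{\sum_{k\in J_m}\varrho_\rho(ma_m(v)-k)},\qquad \delta_j(v)=1+|mv-j|.
\]
One term of the denominator is at least $c_0$, and $\delta_j(v)\le1+C_a+|ma_m(v)-j|$. Hence
\begin{equation}\label{mom}
\sum_{j\in J_m}w_{m,j}(v)\,\delta_j(v)\le B .
\end{equation}

We write $\omega_r$ for the $r$-th modulus of smoothness, and $\omega=\omega_1$. By Johnen's theorem \cite[Ch.~6, Theorem~2.4]{DL}, each $h\in C(\D)$ admits $h_*\in C^r(\D)$ with
$\|h-h_*\|_\infty+m^{-r}\|h_*^{(r)}\|_\infty\le C(r)\,\omega_r(h,1/m)$.
The Taylor polynomial $p$ of $h_*$ of degree less than $r$ at any $x_0\in\D$ therefore satisfies
\begin{equation}\label{taylor}
|h(x)-p(x)|\le C(r)\,(1+m|x-x_0|)^r\,\omega_r(h,1/m),\qquad x\in\D .
\end{equation}

A \emph{sampling operator with $N$ nodes} is a map $Tf=\sum_{k=1}^Nf(x_k)\varphi_k$ with distinct $x_k\in\D$ and $\varphi_k\in C(\D)$. It is positive exactly when all $\varphi_k\ge0$. A \emph{family} is a vector $G=(g_1,\dots,g_n)$ of linearly independent functions in $C(\D)$. Operators act on it componentwise, and $T$ \emph{preserves} $G$ if $TG=G$.

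\begin{definition}
The \emph{moment cone} $K(G)$ consists of all finite non-negative combinations of the vectors $G(v)$, $v\in\D$ (cf.~\cite{DS}). We call $G$ \emph{polyhedral} if $K(G)$ is finitely generated.
\end{definition}

For a polyhedral family, fix points $\xi_1,\dots,\xi_L\in\D$ such that the vectors $G(\xi_l)$ generate $K(G)$. By the Minkowski--Weyl theorem there is a finite, possibly empty, list of nonzero linear functionals $\ell_i$ with
\[
K(G)=\{y\in\R^n:\ \ell_i(y)\ge0\text{ for all }i\}.
\]
Put $b_i=\ell_i\circ G$. These are nonzero non-negative functions in the span of $G$. The next lemma reduces exact preservation to inequalities for the $b_i$.

\begin{lemma}\label{lem:comp}
Let $G$ be polyhedral. There are a continuous map $R:K(G)\to[0,\infty)^L$ and a constant $\Lambda$ with the following property. If $S$ is a positive sampling operator and $Sb_i\le b_i$ for all $i$, then
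\[
\widehat S(f;v):=S(f;v)+\sum_{l=1}^LR_l\big(G(v)-S(G;v)\big)f(\xi_l)
\]
is a positive sampling operator preserving $G$, and
\begin{equation}\label{comp}
\|\widehat Sf-Sf\|_\infty\le\Lambda\,\|f\|_\infty\max_k\|Sg_k-g_k\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the matrix with columns $G(\xi_l)$. For $y\in K(G)$, the set $\mathcal P(y)=\{t\in[0,\infty)^L:\Gamma t=y\}$ is nonempty, closed and convex. Let $R(y)$ be its unique element of least Euclidean norm.

Hoffman's error bound~\cite{Ho} gives a constant $C_\Gamma$ such that $\operatorname{dist}(t,\mathcal P(y))\le C_\Gamma|\Gamma t-y|$ for all $t\in[0,\infty)^L$ and $y\in K(G)$. Consequently,
\[
|R(y')|\le|R(y)|+C_\Gamma|y'-y|,\qquad y,y'\in K(G).
\]
If $y_k\to y$, then $R(y_k)$ is bounded, and each of its cluster points lies in $\mathcal P(y)$ and has norm at most $|R(y)|$. Thus $R$ is continuous. Since $R(0)=0$, we also have $|R(y)|\le C_\Gamma|y|$.

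Now $\ell_i(G-SG)=b_i-Sb_i\ge0$, so $G-SG$ takes values in $K(G)$. Hence $\widehat S$ is well defined and positive. The identity $\Gamma R(y)=y$ gives $\widehat SG=G$, and the bound on $R$ gives \eqref{comp}.
\end{proof}

\section{Neural Network Operators Preserving Several Functions}

The operator $T_m^{(g)}$ multiplies the sample at $x$ by $g(v)/g(x)$. For a polyhedral family we use instead
\[
q(x,v)=\min\Big\{\frac{b_i(v)}{b_i(x)}:\ b_i(x)>0\Big\},
\]
with $q(x,v)=1$ if there is no such index $i$. For each fixed $x$, the function $q(x,\cdot)$ is continuous and non-negative, and
\begin{equation}\label{ratio}
q(x,x)=1,\qquad q(x,v)\,b_i(x)\le b_i(v)\quad\text{for all }i .
\end{equation}

\begin{definition}
Let $G$ be polyhedral, and let $x_{m,j}\in\D$, $j\in J_m$, be given points, not necessarily distinct. The \emph{$G$-preserving neural network operator} is $T_m^G=\widehat S_m$, where
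\[
S_m(f;v)=\sum_{j\in J_m}w_{m,j}(v)\,q(x_{m,j},v)\,f(x_{m,j}).
\]
\end{definition}

By \eqref{ratio} and Lemma~\ref{lem:comp}, the operator $T_m^G$ is well defined, linear and positive, and it preserves $G$. If $G=(g)$ with $g>0$ and $x_{m,j}=j/m$, the correction term vanishes and $T_m^G=T_m^{(g)}$.

We first settle existence and uniform convergence.

\begin{theorem}\label{thm:crit}
For a family $G$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some positive sampling operator preserves $G$.
\item[(b)] $G$ is polyhedral.
\item[(c)] There are positive sampling operators $T_m$ preserving $G$ such that $\|T_mf-f\|_\infty\to0$ for every $f\in C(\D)$.
\end{enumerate}
In this case, (c) holds with $T_m=T_m^G$ for a suitable choice of the points $x_{m,j}$.
\end{theorem}

\begin{proof}
Clearly (c) implies (a). Under (a), we have $G(v)=\sum_k\varphi_k(v)G(x_k)$ with $\varphi_k\ge0$. So the vectors $G(x_k)$ generate $K(G)$, which is (b).

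Assume (b), and fix $\nu\in\mathbb N$. For $x\in\D$, the set
\[
O_x=\{v\in\D:\ |v-x|<1/\nu,\ |q(x,v)-1|<1/\nu\}
\]
is a relatively open neighbourhood of $x$. Choose a finite set $X_\nu$ such that the sets $O_x$, $x\in X_\nu$, cover $\D$. Put $q_\nu=\max_{x\in X_\nu}\|q(x,\cdot)\|_\infty$. By Lebesgue's covering lemma there is $\eta_\nu>0$ such that, for all $m$ and $j\in J_m$, we can choose $x_{m,j}\in X_\nu$ with
\[
\{v\in\D:|v-j/m|<\eta_\nu\}\subset O_{x_{m,j}} .
\]
By \eqref{mom}, the indices with $|v-j/m|\ge\eta_\nu$ have total weight at most $B/(m\eta_\nu)$. Therefore
\[
\|S_mf-f\|_\infty\le\omega\Big(f,\frac1\nu\Big)+\Big(\frac1\nu+\frac{B(1+q_\nu)}{m\eta_\nu}\Big)\|f\|_\infty .
\]
Let $\nu=\nu(m)\to\infty$ so slowly that $(1+q_\nu)/(m\eta_\nu)\to0$. Then $S_mf\to f$ uniformly for every $f\in C(\D)$, and in particular for the members of $G$. By \eqref{comp}, $T_m^Gf\to f$ uniformly.
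\end{proof}

\begin{corollary}\label{cor:cases}
The conditions of Theorem~\ref{thm:crit} hold in each of the following cases:
\begin{enumerate}
\item[(i)] $n=1$;
\item[(ii)] $n=2$, and the span of $G$ contains a strictly positive function;
\item[(iii)] $n$ is arbitrary, and the span of $G$ contains no nonzero non-negative function.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), the cone is a half-line or $\R$. In (ii), a change of basis gives $G=(g,g\tau)$ with $g>0$, and the cone is generated by $(1,\min\tau)$ and $(1,\max\tau)$. In (iii), the cone lies in no closed half-space bounded by a hyperplane through the origin, so it equals $\R^n$.
\end{proof}

We turn to quantitative estimates. For a continuous $g>0$, write $f_g=f/g$.

\begin{definition}
A family $G$ is \emph{of finite type relative to $g$} if $G/g$ is of class $C^\infty$ on $\D$, and every nonzero non-negative function in the span of $G/g$ has only zeros of finite order.
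\end{definition}

This holds whenever $G/g$ is real-analytic on a neighbourhood of $\D$. The function $g$ need not be smooth or belong to the span of $G$.

\begin{theorem}\label{thm:main}
Let $g\in C(\D)$ be strictly positive, and let $G$ be polyhedral and of finite type relative to $g$. There are constants $C$ and $m_0$, depending only on $\rho$, $\D$ and $G/g$, with the following property. For $m\ge m_0$, the neural network operator $Z_m^G$ constructed below is a positive sampling operator with at most $Cm$ nodes, it preserves $G$, and
\begin{equation}\label{main}
|Z_m^G(f;v)-f(v)|\le C\,g(v)\Big[\omega_2\Big(f_g,\frac1m\Big)+\frac{\|f_g\|_\infty}{m^2}\Big]
\end{equation}
for all $f\in C(\D)$ and $v\in\D$.
\end{theorem}

By Lemma~\ref{lem:comp}, the task is to build a second-order operator $S$ with $Sb_i\le b_i$. This is delicate near the zeros of the $b_i$. We grade the nodes towards these zeros and shift the argument towards them by an amount of order $m^{-2}$.

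We begin on $[0,1]$. Fix an integer $s\ge2$. If (P3) holds with some $\beta>2s$, put $\kappa_m=1$. This is always the case for the logistic and hyperbolic tangent functions. Otherwise choose $\kappa_m\ge1$ with $\rho(-\kappa_m)\le m^{-2s}$. Set
\[
\rho_m(t)=\rho(\kappa_mt),\qquad\varrho_m=\varrho_{\rho_m},\qquad\sigma_m(t)=\tfrac12[\rho_m(t+1)+\rho_m(t)].
\]
Telescoping gives $\sum_{i\ge j}\varrho_m(t-i)=\sigma_m(t-j)$ and $\sum_{j\in\mathbb Z}\varrho_m(t-j)=1$. Moreover,
\begin{equation}\label{trunc}
\sup_{m,t}\ \sum_{j\in\mathbb Z}\varrho_m(t-j)\big(1+\min\{|t-j|,m\}\big)^{2s}<\infty .
\end{equation}
In the first case this follows from Lemma~\ref{lem:dens}. In the second, it holds because the indices with $|t-j|\ge2$ have total weight at most $2\rho(-\kappa_m)\le2m^{-2s}$.

Let $\phi(a)=\sin^2(\pi a/2)$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. With $x_j=\phi(j/m)$, define
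\begin{align*}
N_m(f;a)&=\sum_{j\in\mathbb Z}\varrho_m(ma-j)f(x_j)\\
&=f(0)+\sum_{j=1}^m\big(f(x_j)-f(x_{j-1})\big)\sigma_m(ma-j).
\end{align*}
This is a network with $m+1$ sigmoidal neurons, and the last expression extends continuously to $a=\pm\infty$.

The function $X=N_m(\mathrm{Id};\cdot)$ is continuous and non-decreasing, and maps $[-\infty,\infty]$ onto $[0,1]$. Following King, choose $\alpha_m(y)$ with $X(\alpha_m(y))=y$, taking $\alpha_m(0)=-\infty$ and $\alpha_m(1)=\infty$. Put
\[
Q_m(f;y)=N_m(f;\alpha_m(y)),\qquad \Delta(y)=\frac{\sqrt{y(1-y)}}m+\frac1{m^2}.
\]

\begin{lemma}\label{lem:Q}
The operator $Q_m$ is a positive sampling operator on $C[0,1]$ with $m+1$ nodes. It preserves affine functions and interpolates at $0$ and $1$. With $C=C(\rho,s)$,
\begin{equation}\label{Qmom}
Q_m(|\cdot-y|^t;y)\le C\,\Delta(y)^t,\qquad 1\le t\le s,\quad y\in[0,1].
\end{equation}
Furthermore, for each $A>0$ there is $C_A=C(\rho,s,A)$ such that
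\begin{equation}\label{Qerr}
|Q_m(f;y)-f(v)|\le C_A\big[\omega_2(f,1/m)+m^{-2}\|f\|_\infty\big]\quad\text{if }|y-v|\le Am^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\sigma_m$ is non-decreasing,
\[
(x_j-x_{j-1})\,|\sigma_m(ma-j)-\sigma_m(ma'-j)|\le|X(a)-X(a')|,\qquad1\le j\le m.
\]
Hence $Q_mf$ is continuous. Positivity, preservation and interpolation follow from the definition.

For \eqref{Qmom} we may assume $0<y<1$, so that $a=\alpha_m(y)$ is finite. Put $z=\phi(a)$. On $\R$ we have $\phi'=\pi\sqrt{\phi(1-\phi)}$, and $\phi'$ is Lipschitz with constant $\pi^2/2$. Taylor's formula and the bound $|x_j-z|\le1\le m^2\Delta(z)$ give
\[
|x_j-z|\le\pi\Delta(z)\big(1+\min\{|ma-j|,m\}\big)^2 .
\]
By \eqref{trunc}, $Q_m(|\cdot-z|^s;y)^{1/s}\le C_1\Delta(z)$. In particular, $|y-z|\le C_1\Delta(z)$. It follows that
\[
\Delta(z)\le\Delta(y)+\frac{\sqrt{C_1\Delta(z)}}m\le\Delta(y)+\frac{\Delta(z)}2+\frac{C_1}{2m^2},
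\]
so $\Delta(z)\le(2+C_1)\Delta(y)$. The inequalities of Minkowski and H\"older now give \eqref{Qmom}.

For \eqref{Qerr}, take the affine function $p$ from \eqref{taylor} with $h=f$, $r=2$ and $x_0=y$. Then
\[
Q_m(f;y)-f(v)=Q_m(f-p;y)-(f-p)(v)+p'\cdot(y-v).
\]
By \eqref{taylor} and \eqref{Qmom}, the first two terms are at most $C_A\omega_2(f,1/m)$ in absolute value. For the third, use
$|p'|\le2\|p\|_\infty\le2\|f\|_\infty+Cm^2\omega_2(f,1/m)$.
\end{proof}

Write $\eps=m^{-2}$. For $A\ge1$ with $A\eps\le1/4$, define the shift
\[
y_m(v)=\min\Big\{1,\max\Big\{0,\frac{v-A\eps}{1-2A\eps}\Big\}\Big\},\qquad v\in[0,1].
\]
It fixes $0$ and $1$, and $|y_m(v)-v|\le A\eps$. The next lemma gives a one-sided \emph{relative} error bound, valid up to the zeros.

\begin{lemma}\label{lem:sub}
Let $b\in C^\infty[0,1]$ be positive on $(0,1)$, and let any zeros at the endpoints have order at most $s$. There is $A_0\ge1$ such that, for each $A\ge A_0$, some constant $C_A$ independent of $m$ satisfies
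\[
Q_m(b;y_m(v))\le(1+C_A\eps)\,b(v),\qquad v\in[0,1],\quad A\eps\le1/4 .
\]
\end{lemma}

\begin{proof}
We use only the conclusions of Lemma~\ref{lem:Q}, which are invariant under reflection of $[0,1]$. Since also $y_m(1-v)=1-y_m(v)$, we may assume $v\le1/2$. Put $y=y_m(v)$. Write $b(x)=x^kE(x)$, where $0\le k\le s$ and $E$ is smooth on $[0,1]$ and positive on $[0,1/2]$. Constants without the subscript $A$ do not depend on $A$.

If $k=0$, the claim follows from \eqref{Qerr}, because $\omega_2(b,1/m)=O(\eps)$ and $b$ is bounded away from zero on $[0,1/2]$. If $k\ge1$ and $v\le A\eps$, then $Q_m(b;y)=b(0)=0$. It remains to treat $k\ge1$ and
\[
v=y+A\eps(1-2y),\qquad0\le y\le1/2 .
\]

Set $z=y+\eps(1-2y)$. Then $\max\{y,\eps\}\le z\le v$, $|z-y|\le\eps$ and $\Delta(y)\le2\sqrt{z\eps}$. By \eqref{Qmom},
\begin{equation}\label{zmom}
Q_m(|\cdot-z|^t;y)\le C(z\eps)^{t/2}\le C\eps z^{t-1},\qquad2\le t\le s .
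\end{equation}
Let $k'=\max\{k,2\}$. On $[0,1]$ we have $|b'(x)|\le Cx^{k-1}$ and $|b''(x)|\le Cx^{k'-2}$. Hence
\[
b(x)\le b(z)+b'(z)(x-z)+C\big(z^{k'-2}|x-z|^2+|x-z|^{k'}\big).
\]
Apply $Q_m(\cdot\,;y)$, using \eqref{zmom} and $Q_m(\cdot-z;y)=y-z$. This gives
\[
Q_m(b;y)\le b(z)+C\eps z^{k-1}\le b(z)\Big(1+\frac{C_2\eps}z\Big),
\]
where $C_2$ does not depend on $A$. Since $k\ge1$ and $0\le v-z\le A\eps$,
\[
\frac{b(z)}{b(v)}=\Big(\frac zv\Big)^k\frac{E(z)}{E(v)}\le\frac zv\,(1+C_A\eps).
\]
Therefore
\[
Q_m(b;y)\le(1+C_A\eps)\,\frac{z+C_2\eps}v\,b(v).
\]

Take $A_0=1+2C_2$. If $y\le1/4$, then $v-z=(A-1)\eps(1-2y)\ge C_2\eps$, and the fraction is at most $1$. If $y>1/4$, then $v>1/4$, and the fraction is at most $1+4C_2\eps$. Enlarging $C_A$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The families $G$ and $G/g$ have the same cone. So it suffices to treat $g=1$, and then to set $Z_m^Gf=g\,Z_m^{G/g}f_g$.

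\medskip\noindent\textbf{(i) Construction.}
The zeros of each $b_i$ have finite order, so they are isolated and finite in number. Together they divide $\D$ into $M$ closed intervals. Let $s\ge2$ bound all their orders.

Map each interval affinely onto $[0,1]$. Choose $A\ge1$ so large that Lemma~\ref{lem:sub} applies to every $b_i$ on every interval, and let $C_*$ be the largest of the resulting constants. If there are no $b_i$, take $M=1$, $A=1$ and $C_*=0$. Put $m_0=\max\{2\sqrt A,1/(d-c)\}$.

On each interval use the operator that is given, in the affine coordinate, by $f\mapsto Q_m(f;y_m(\cdot))$. These operators interpolate at the endpoints. They therefore join to a positive sampling operator $V_m$ on $C(\D)$ with $Mm+1$ nodes, and $V_mb_i\le(1+C_*\eps)b_i$ for all $i$. Define
\[
S=\frac{V_m}{1+C_*\eps},\qquad Z_m^G=\widehat S .
\]
By Lemma~\ref{lem:comp}, $Z_m^G$ is positive, preserves $G$, and has at most $Mm+1+L$ nodes.

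\medskip\noindent\textbf{(ii) Error estimate.}
Apply \eqref{Qerr} on each interval, and use $\omega_2(f,t/m)\le(1+t)^2\omega_2(f,1/m)$ to account for its length $t$. Since $\|Sf-V_mf\|_\infty\le C_*\eps\|f\|_\infty$, we obtain
\[
\|Sf-f\|_\infty\le C\big[\omega_2(f,1/m)+\eps\|f\|_\infty\big].
\]
The members of $G$ are smooth, so $\|Sg_k-g_k\|_\infty\le C\eps$. By \eqref{comp}, $\|Z_m^Gf-Sf\|_\infty\le C\eps\|f\|_\infty$, and \eqref{main} follows.
\end{proof}

\begin{corollary}\label{cor:one}
\begin{enumerate}
\item[(i)] If, in Theorem~\ref{thm:main}, $g$ lies in the span of $G$, then
\[
|Z_m^G(f;v)-f(v)|\le Cg(v)\Big[\omega_2\Big(f_g,\frac1m\Big)+\frac1m\,\omega\Big(f_g,\frac1m\Big)\Big].
\]
\item[(ii)] Let $g\in C(\D)$ be any strictly positive function, and let $G(v)=(g(v),vg(v))$. Then
\[
|Z_m^G(f;v)-f(v)|\le Cg(v)\,\omega_2\Big(f_g,\frac1m\Big),\qquad m\ge m_0,
\]
where $C$ and $m_0$ depend only on $\rho$ and $\D$.
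\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply \eqref{main} to $f-f_g(c)g$, and note that $\|f_g-f_g(c)\|_\infty\le2m(d-c)\,\omega(f_g,1/m)$. In (ii), the family $G/g=(1,v)$ is polyhedral and analytic. By \eqref{taylor}, there is an affine $p$ with $\|f_g-p\|_\infty\le Cm^2\omega_2(f_g,1/m)$. Apply \eqref{main} to $f-gp$.
\end{proof}

\begin{remark}\label{rem:first}
Since $\omega_2\le2\omega$, both bounds imply an estimate of the form \eqref{saini}. They are $O(m^{-2})$ when $f_g\in C^2(\D)$.

No admissible $a_m$ gives this order for $T_m^{(g)}$. Indeed, let $\D=[0,1]$ and $f(v)=vg(v)$. Some $j\in\{1,\dots,m\}$ satisfies $|ma_m(0)-j|\le1$, so $w_{m,j}(0)\ge c_0$. Hence $T_m^{(g)}(f;0)-f(0)\ge c_0\,g(0)/m$.
\end{remark}

For pairs, smoothness can be dispensed with. Let $G=(g,g\tau)$, where $g>0$ and $\tau$ is any nonconstant continuous function. For $j\in J_m$ and integers $k\ge0$, put
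\[
I_{j,k}=\{v\in\D:|mv-j|\le2^k\}.
\]
In each $I_{j,0}$ mark one minimum point and one maximum point of $\tau$. The interval $I_{j,k}$ is the union of the $I_{i,0}$ with $i\in J_m$ and $|i-j|<2^k$. So both extrema of $\tau$ on $I_{j,k}$ are attained at marked points.

Let $Y_j$ be the finite set of all endpoints of the intervals $\tau(I_{j,k})$, $k\ge0$. For $y\in Y_j$, take the least $k$ for which $y$ is such an endpoint, and choose a marked point $\zeta_j(y)\in I_{j,k}$ with $\tau(\zeta_j(y))=y$. Let $\psi_{j,y}$, $y\in Y_j$, be the piecewise linear hat functions on $\tau(\D)$ with knot set $Y_j$. Define
\[
H_m^G(f;v)=g(v)\sum_{j\in J_m}w_{m,j}(v)\sum_{y\in Y_j}\psi_{j,y}(\tau(v))\,f_g(\zeta_j(y)).
\]

\begin{theorem}\label{thm:pair}
The operator $H_m^G$ is a positive sampling operator with at most $2|J_m|$ nodes, and it preserves $g$ and $g\tau$. If $f=gh_1+g\tau h_2$ with $h_1,h_2\in C(\D)$, then
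\[
|H_m^G(f;v)-f(v)|\le3B\,g(v)\Big[\omega\Big(h_1,\frac1m\Big)+\|\tau\|_\infty\,\omega\Big(h_2,\frac1m\Big)\Big].
\]
In particular, $|H_m^G(f;v)-f(v)|\le3Bg(v)\,\omega(f_g,1/m)$ for all $f\in C(\D)$, whatever $\tau$ is.
\end{theorem}

\begin{proof}
Fix $j$ and $v$, and write $\mu_y=\psi_{j,y}(\tau(v))$ and $\zeta_y=\zeta_j(y)$. Then
\begin{equation}\label{hat}
\mu_y\ge0,\qquad\sum_y\mu_y=1,\qquad\sum_y\mu_y\tau(\zeta_y)=\tau(v).
\end{equation}
This gives positivity and preservation. Only marked points are sampled.

Let $k$ be least with $v\in I_{j,k}$, so that $2^k\le\max\{1,2|mv-j|\}$. The endpoints of $\tau(I_{j,k})$ are knots, so $\mu_y>0$ implies $y\in\tau(I_{j,k})$. If such a $y$ is an endpoint of $\tau(I_{j,k'})$ for some $k'>k$, then it is already an endpoint of $\tau(I_{j,k})$. Hence $\zeta_y\in I_{j,k}$ whenever $\mu_y>0$. For these $y$ we get $m|\zeta_y-v|\le1+3|mv-j|$, and so
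\[
|h(\zeta_y)-h(v)|\le3\delta_j(v)\,\omega(h,1/m),\qquad h\in C(\D).
\]
By \eqref{hat},
\[
\sum_y\mu_yf_g(\zeta_y)-f_g(v)=\sum_y\mu_y\Big[h_1(\zeta_y)-h_1(v)+\tau(\zeta_y)\big(h_2(\zeta_y)-h_2(v)\big)\Big].
\]
Multiply by $g(v)w_{m,j}(v)$, sum over $j$, and use \eqref{mom}.
\end{proof}

With $g=1$, every continuous function, with any zeros and sign changes, is preserved by a positive NNO of norm one and error at most $3B\,\omega(f,1/m)$.

Finally, we give up positivity in order to reach the families excluded by Theorem~\ref{thm:crit}. To gain decay we use the familiar device of raising the kernel to a power:
\[
w^{[r]}_{m,j}(v)=\frac{\varrho_\rho(ma_m(v)-j)^r}{\sum_{k\in J_m}\varrho_\rho(ma_m(v)-k)^r}.
\]

\begin{theorem}\label{thm:signed}
Let $G=(g_1,\dots,g_n)$ be any family, let $r\in\mathbb N$, and let $V$ be the span of the functions $v^kg_i(v)$, $0\le k<r$. There are sampling operators $P_j:C(\D)\to V$, each with at most $2nr$ nodes, such that
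\[
W^G_{m,r}(f;v)=\sum_{j\in J_m}w^{[r]}_{m,j}(v)\,P_j(f;v)
\]
preserves $V$. If $f=f_0+\sum_ig_ih_i$ with $f_0,h_i\in C(\D)$, then
\[
\|W^G_{m,r}f-f\|_\infty\le C\sqrt n\,\Big[\|f_0\|_\infty+\sum_{i=1}^n\|g_i\|_\infty\,\omega_r\Big(h_i,\frac1m\Big)\Big],
\]
where $C$ depends only on $r$, $\rho$ and $C_a$.
\end{theorem}

\begin{proof}
By \cite[Theorem~1]{KPUU}, every $\nu$-dimensional space of bounded functions on a set is the range of a linear projection that uses $2\nu$ function values and has norm at most $C\sqrt\nu$ in the supremum norm, with $C$ absolute. The real case follows from the complex one by taking real parts.

Let $\Pi_j$ be such a projection onto $\delta_j^{-r}V$, and put $P_jf=\delta_j^r\,\Pi_j(\delta_j^{-r}f)$. Each $P_j$ preserves $V$, and hence so does $W^G_{m,r}$.

Denote the bracket in the statement by $\Theta$. Apply \eqref{taylor} to each $h_i$ at $x_0=j/m$. This gives $u=\sum_ig_ip_i\in V$ with $|f-u|\le C\Theta\,\delta_j^r$. Since $P_ju=u$, it follows that $|P_jf-f|\le C\sqrt n\,\Theta\,\delta_j^r$. It remains to note that
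\[
\sum_jw^{[r]}_{m,j}(v)\,\delta_j(v)^r\le c_0^{-r}\Big(\sum_j\varrho_\rho(ma_m(v)-j)\,\delta_j(v)\Big)^r\le(B/c_0)^r.\qedhere
\]
\end{proof}

If $g_1>0$, which can be arranged by enlarging the span, we may take $h_1=f/g_1$. The error is then at most $C\sqrt n\,\|g_1\|_\infty\,\omega_r(f/g_1,1/m)$ for every $f\in C(\D)$.

\section{Examples and Sharpness}

In this section $\D=[0,1]$ and $e_k(v)=v^k$.

\subsection{Structure Functions}

\noindent\textbf{(i) Logarithmic and exponential preservation.}
For $\lambda,\mu>0$, the pair $G=(e^{\lambda v},\ln(1+\mu+v))$ is analytic, and it is polyhedral by Corollary~\ref{cor:cases}. The two functions, treated by separate operators in \cite{Sa}, are thus preserved by the single positive operator $Z_m^G$. Its error on $C^2[0,1]$ is $O(m^{-2})$. The test function $e^{\lambda v}+\ln(1+\mu+v)$ of \cite{Sa} is reproduced exactly.

\medskip\noindent\textbf{(ii) Large families.}
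Theorem~\ref{thm:main} applies to every analytic family whose members have mean zero, by Corollary~\ref{cor:cases}(iii). An example is $(\cos2\pi kv,\sin2\pi kv)_{k=1}^n$. It also applies to non-negative analytic functions with $g_i(\xi_l)=\delta_{il}$ at some points $\xi_1,\dots,\xi_n$, since their cone is $[0,\infty)^n$. The Hermite--Fej\'er fundamental polynomials at the Chebyshev nodes are of this kind, and their span contains the constants.

\medskip\noindent\textbf{(iii) An obstruction.}
The cone of $(v,v^2)$ is not closed, because $(1,0)$ lies in its closure but not in the cone. So no positive sampling operator preserves this pair.

\subsection{Error Analysis}

Define
\[
\mathcal E_N(G)=\inf_T\ \max_{k=0,1,2}\|Te_k-e_k\|_\infty ,
\]
where $T$ ranges over \emph{all} positive sampling operators with at most $N$ nodes that preserve $G$.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
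\item[(i)] Every family satisfies $\mathcal E_N(G)\ge\frac15(2N+2)^{-2}$. If $G$ is polyhedral and of finite type relative to $1$, then $\mathcal E_N(G)\asymp N^{-2}$ as $N\to\infty$.
\item[(ii)] For every nonconstant $\tau\in C[0,1]$ and $N\ge4$, we have $\mathcal E_N(1,\tau)\le C/N$ with $C$ absolute. There is a strictly increasing $\tau\in C^\infty[0,1]$ such that
\[
\mathcal E_N(1,\tau)\ge\frac1{e\,(2N+2)\ln(2N+2)},\qquad N\ge1 .
\]
\item[(iii)] For every positive sequence $\gamma_N\to0$, there is a polyhedral $C^\infty$ family $G=(1,u_+,u_-)$ with $\mathcal E_N(G)\ge\gamma_N$ for all large $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T$ be admissible, and put $E=\max_{k\le2}\|Te_k-e_k\|_\infty$. Expanding the square gives
\begin{equation}\label{kor}
T\big((\cdot-v)^2;v\big)\le4E .
\end{equation}
Every interval of length $l$ contains an open interval $(v-h,v+h)$ free of nodes, with $h=l/(2N+2)$.

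\medskip\noindent\textbf{(i)}
The lower bound is the classical gap argument. With $l=1$, \eqref{kor} gives $4E\ge h^2T(e_0;v)\ge h^2-E$. The upper bound follows from Theorem~\ref{thm:main}.

\medskip\noindent\textbf{(ii)}
The upper bound follows from Theorem~\ref{thm:pair}, with the logistic function, $a_m=\mathrm{Id}$ and $m=\lfloor N/2\rfloor-1$.

For the lower bound, take the smooth convex function
\[
\tau(x)=\int_0^x\exp(-e^{1/t})\,dt ,
\]
and let $l=1/\ln(2N+2)<1$. Choose a node-free interval $(v-h,v+h)\subset(0,l)$ as above. On $(0,l)$ we have $(\ln\tau')'(x)=e^{1/x}/x^2\ge1/h$. The convex function
\[
\Psi(x)=\frac{\tau(x)-\tau(v)}{\tau'(v)}-(x-v)
\]
has its minimum $0$ at $v$, and
\[
\Psi(v-h)\ge\int_0^h(1-e^{-t/h})\,dt=\frac he,\qquad
\Psi(v+h)\ge\int_0^h(e^{t/h}-1)\,dt\ge\frac he .
\]
So $\Psi\ge h/e$ at every node. Since $T$ preserves $1$ and $\tau$, we obtain $v-T(e_1;v)=T(\Psi;v)\ge h/e$.

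\medskip\noindent\textbf{(iii)}
For $k\ge2$, let $I_k=[4^{-k},2\cdot4^{-k}]$ and $l_k=4^{-k}/3$. Choose strictly increasing positive integers $N_k$ with $\gamma_N\le l_k^2/12$ for all $N\ge N_k$, and put $\theta_k=2N_{k+1}/l_k$.

Take smooth functions $\chi_k$ and $\chi_\pm$ with values in $[0,1]$ and pairwise disjoint supports. We require $\chi_k$ to be supported in $(0,1/2)$ and to equal $1$ on $I_k$. We require $\chi_\pm$ to be supported in $(1/2,1)$ and to have maximum $1$. Choose $\eta_k>0$ with $\|\eta_k\chi_ke^{\pm\theta_kx}\|_{C^k}\le2^{-k}$, and set
\[
u_\pm(x)=\chi_\pm(x)+\sum_{k\ge2}\eta_k\chi_k(x)e^{\pm\theta_kx}.
\]
These functions are $C^\infty$. The curve $(u_+,u_-)$ lies in the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$ and passes through all three. Hence $G=(1,u_+,u_-)$ is polyhedral.

Let $N_k\le N<N_{k+1}$. The middle third of $I_k$ contains a point $v$ at distance at least $l_k/(2N+2)\ge1/\theta_k$ from all nodes. The function
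\[
u(x)=\frac12\Big(\frac{u_+(x)}{u_+(v)}+\frac{u_-(x)}{u_-(v)}\Big)
\]
is non-negative, is preserved by $T$, and equals $\cosh\theta_k(x-v)$ on $I_k$. Since $T(u;v)=1$, the nodes in $I_k$ have total weight at most $1/\cosh1<2/3$ at $v$. The remaining nodes have total weight greater than $1/3$ and lie at distance at least $l_k$ from $v$. By \eqref{kor}, $E\ge l_k^2/12\ge\gamma_N$.
\end{proof}

\subsection{Discussion}

Applying part (i) to the operator $h\mapsto T(gh)/g$ shows that the order $m^{-2}$ in Theorem~\ref{thm:main} is optimal for every $g$, on the test functions $ge_0,ge_1,ge_2$. Parts (ii) and (iii) show that finite type cannot be weakened to $C^\infty$ smoothness. Part (iii) also shows that Theorem~\ref{thm:pair} does not extend to three functions.

The dependence of the nodes on $G$ is unavoidable for positive operators. If $\tau$ has a unique maximum point, every positive sampling operator preserving $(1,\tau)$ must have that point as a node.

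\section{Application: Recovery of Modulated Signals}

Consider $f(v)=h(v)\cos\Omega v$, with a known carrier frequency $\Omega>0$ and an unknown continuous envelope $h$. Suppose that each sample has an error of size at most $\eta$.

If $m\le\Omega/\pi$, every point of $\D$ is within $1/m$ of a zero of $f$. The right-hand side of \eqref{saini} is then at least $\|f\|_\infty$ for every choice of $g>0$, so that estimate guarantees no accuracy.

Theorem~\ref{thm:pair} allows the carrier itself to be preserved. For $G=(1,\cos\Omega v)$ the operator $H_m^G$ has norm one, and therefore
\[
\|H_m^Gf_{\mathrm{noisy}}-f\|_\infty\le3B\,\omega(h,1/m)+\eta .
\]
This bound does not depend on $\Omega$, and the noise is not amplified. For the signal $\sin(2\pi v)\cos(40\pi v)$ considered in \cite{Sa}, it is at most $6\pi B/m+\eta$.

For a quadrature signal $f=h_1\cos\Omega v+h_2\sin\Omega v$, take $G=(\cos\Omega v,\sin\Omega v)$ in Theorem~\ref{thm:signed}. Let $f_0$ interpolate the sample errors, with $\|f_0\|_\infty\le\eta$. Then
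\[
\|W^G_{m,r}f_{\mathrm{noisy}}-f\|_\infty\le C\big[\omega_r(h_1,1/m)+\omega_r(h_2,1/m)+\eta\big],
\]
where $C$ is again independent of $\Omega$.

\section{Conclusion}

Positive sampling operators can preserve exactly the polyhedral families, and neural network operators realize every such case with uniform convergence. For polyhedral families of finite type, the optimal order with $N$ samples is $N^{-2}$. For continuous pairs with a strictly positive member, the order $N^{-1}$ is always available, and its exponent cannot be improved in general. For smooth triples no rate can be guaranteed. Without positivity, every finite family can be preserved with estimates of any order.

We have not determined the best constants, or the exact rate for an individual family that is not of finite type. It also remains open whether the steeper slope used in Theorem~\ref{thm:main} for slowly decaying sigmoidal functions can be avoided.

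\end{document}
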